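# Projections, Not Channels: The Cost of Positive Learned Attention on Noisy Gaussian Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

LUNA (Shahbazi et al., 2025) builds linear attention from $m$ learned projections and $L$ learned scalar channels. Its default form is nonnegative and ungated. We determine how many projections such a head needs to retrieve one of $n$ independent standard Gaussian keys from a query with fixed correlation $\rho\in(0,1)$ to that key. For key dimension $d\ge\log^3 n$ and up to polylogarithmic factors, the answer is $n^{(1+\rho)/(2\rho)}$ if the output is read exactly, and $n^{1/\rho}$ if it is read with constant noise. One signed channel needs only $n^{1+o(1)}$ projections. The lower bounds hold in every dimension and for any number of nonnegative channels, so they include sliced kernels of infinite rank. They follow from a dimension-free comparison inequality for unions of ridge sets.

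We also treat systems that must tolerate adversarial errors of size $n^{-o(1)}$ in each head output. The exponent $1/\rho$ persists for $n^{o(1)}$ adaptive reads of the same keys. Constant-depth causal Transformers with $n^{o(1)}$ heads, arbitrary nonnegative feature maps and arbitrary tokenwise layers need $n^{2/(1+\rho)-o(1)}$ features, which is polynomially more than the context length.

## 1 Introduction

Linear attention replaces the exponential kernel of softmax attention by an inner product of feature vectors [2, 3]. The features are usually nonnegative, so that the normalized weights form a probability vector. Early feature maps were fixed or random, and later ones were trained [4, 5]. LUNA [1] learns both the projections and the scalar functions applied to them, and its authors propose that this removes the trade-off between accuracy and cost. Since the learned kernel need not resemble softmax, results on approximating softmax cannot test that proposal. One has to ask: *if the projections and channels are the best possible for a task, how many of each are needed?*

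We answer this for retrieval from an inexact cue. The context holds $n$ independent Gaussian keys with attached values. The query has correlation $\rho$ with one key, and the model must return that key's value. One softmax head solves this task in polylogarithmic dimension.

Two obstacles stand in the way of a lower bound. Rank and state-size arguments stop at about $n$ features, and they say nothing when the number of channels is unlimited. Hypercontractivity can compare the target's score with the *mean* of the attention denominator. However, learned features may overlap so heavily that the typical denominator is far below its mean. For unrestricted nonnegative features, proving our sharp bound would solve an open problem in communication complexity (Proposition 2). LUNA's restriction to functions of one projection is what allows the overlaps to be controlled.

**Contributions.** For this task with fixed $\rho\in(0,1)$, we prove the following. The lower bounds hold for every $d$, and the constructions assume $d\ge\log^3n$.

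- **A sharp law for one head.** We find the number of projections that an ungated nonnegative head needs at every read-out noise level $\tau\in[0,1/2]$, up to polylogarithmic factors. Unlimited channels and optimal projections save only such factors over one threshold channel with random projections (Theorem 1).
- **A comparison inequality.** Up to logarithms, a union of $m$ arbitrary ridge sets that captures a correlated Gaussian pair with constant probability captures an independent pair with probability at least $m^{-\rho}$ (Theorem 2).
- **A separation by sign.** One signed channel succeeds with $n^{1+o(1)}$ projections (Theorem 3).
- **Many heads and layers.** If output errors of size $n^{-o(1)}$ must be tolerated, the exponent $1/\rho$ is exact for $n^{o(1)}$ adaptive reads (Theorem 4). Under the same condition, constant-depth causal Transformers with $n^{o(1)}$ heads and arbitrary nonnegative features need width $n^{2/(1+\rho)-o(1)}$ (Theorem 5).

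## 2 Related Work

### 2.1 Learned and Sliced Kernels

T2R [4] and Hedgehog [5] train feature maps to convert pretrained models. Nishikawa et al. [6] choose the feature dimension from the degrees of freedom of the softmax kernel. Sliced attention [7] and additive attention [8] use kernels of one-dimensional projections, evaluated by sorting. Rux et al. [8] prove that some of these have infinite capacity when keys and queries can be chosen freely. With random keys and noisy queries, Theorem 1 gives the same kernels a finite capacity.

### 2.2 Limits on Recall

Feature dimension and state size limit recall [9, 10]. Recent work refines this for linear memories and for designed keys [11, 12, 13]. Opazo [14] proves that a fixed number of nonnegative kernel heads with affine read-out needs rank exponential in the token dimension, on a worst-case minimum-inner-product task. That paper's bound for deep models counts communicated bits. Our bounds concern random inputs and are polynomially superlinear in the context length.

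### 2.3 Positioning This Work

Our threshold construction is a Gaussian version of Kanerva's sparse distributed memory [15, 16, 17], and it is analyzed like a locality-sensitive filter [18, 19, 20]. Polynomial kernels, as in Theorem 3, are also familiar from associative memory [21]. We claim neither mechanism as new.

The closest lower bounds are the hypercontractive bounds for hashing and filtering [19, 20, 22]. They charge for collisions separately in each bucket. Normalized attention escapes this accounting, because a distractor that shares many features with the query is still only one distractor. Theorem 2 therefore bounds the measure of the union itself.

Its proof combines a Gaussian coupling with Córdoba's second-moment method from the Kakeya problem [23]. It also uses a count of doubling scales, a device from metric embeddings [24]. Theorem 5 adapts the simulation of hard attention by constant-depth circuits [25].

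## 3 Recall with Learned Kernels

All maps are Borel, logarithms are natural, and $C$ denotes an absolute constant. Asymptotic notation may depend on $\rho$. Complete proofs are in the Supplementary Material.

### 3.1 Preliminaries: Noisy Recall as a Kernel Problem

**Task.** The keys $y_1,\dots,y_n$ are independent with law $\gamma=\mathcal N(0,I_d)$, where $n\ge2$. The index $J$ is uniform on $\{1,\dots,n\}$, and the query is
$$x=\rho\,y_J+\sqrt{1-\rho^2}\,\xi,\qquad \xi\sim\gamma,$$
with the keys, $J$ and $\xi$ independent. We write $\mathbb P_\rho$ for this model and $\gamma_\rho$ for the law of $(x,y_J)$. Under $\mathbb P_0$, the query is independent of the keys and of $J$.

**Heads.** A kernel $k$ gives scores $F_j=k(x,y_j)$ and weights $a_j=F_j/\sum_lF_l$, with $a=0$ if the denominator vanishes. The head outputs $\sum_ja_jv_j$. The LUNA kernel is
$$k(x,y)=\frac{h(x)h(y)}m\sum_{i=1}^m\sum_{\ell=1}^L\psi_\ell(w_i^\top x)\,\psi_\ell(w_i^\top y).$$
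The default design in [1] is ungated ($h\equiv1$), and its code makes the channels nonnegative by default. We study two larger classes.

- A **positive sliced kernel** with $m$ projections is $k(x,y)=\sum_{i=1}^m g_i(x,w_i^\top y)$, with arbitrary profiles $g_i\ge0$.
- A kernel with **$D$ positive features** is $k(x,y)=\sum_{i=1}^D\phi_i^Q(x)\phi_i^K(y)$, with arbitrary $\phi^Q_i,\phi^K_i\ge0$.

The first class contains default LUNA for every $L$. It allows biases, a learned key matrix and any computation on the query. The second class contains LUNA with nonnegative channels and any nonnegative envelope, with $D=mL$.

**Success.** For read-out noise $\tau\in[0,1/2]$, define
$$S=\frac{a_J^2}{\|a\|_2^2+\tau^2}\quad(\text{with }0/0=0),\qquad \bar\tau=\max\{\tau,n^{-1/2}\}.$$
Suppose the values are independent standard Gaussians and $\mathcal N(0,\tau^2)$ noise is added to the output. The best decoder of $v_J$ that knows $x$, $J$ and all keys then has mean squared error $1-\mathbb E_\rho S$. We say that the head **recalls** if $\mathbb E_\rho S\ge1/2$.

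### 3.2 Our Result: The Number of Projections

**Theorem 1 (One positive head).**

(a) For all $d$, $m$, $n\ge2$, $\rho\in(0,1)$ and $\tau\in[0,1/2]$, every positive sliced kernel with $m$ projections satisfies
$$\mathbb E_\rho S\le C\left(\frac{\log^6(4mn)}{\sqrt{1-\rho}}\cdot\frac{m^\rho}{n\,\bar\tau^{1-\rho}}\right)^{1/4}.$$

(b) Fix $\rho$, let $n$ be large, and let $d\ge\log^3n$. Some ungated LUNA head with one nonnegative channel recalls with
$$m=O\!\left(n\,(n\bar\tau)^{(1-\rho)/\rho}\log^{2+2/\rho}n\right).$$
By (a), this is optimal up to polylogarithmic factors. The head built for $\tau=1/2$ has $a_J\to1$ in probability.

(c) Put $\kappa=(1+\rho)/2$. Every kernel with $D$ positive features satisfies
$$\mathbb E_\rho S\le C\left(\log^6(4Dn)\cdot\frac{D^\kappa}{n\,\bar\tau^{1-\kappa}}\right)^{1/4}.$$

For sliced kernels the optimal exponent is thus $(1+\rho)/(2\rho)$ at $\tau=0$ and $1/\rho$ at constant $\tau$. Part (a) is uniform in $\rho$, so no polynomial number of projections suffices if $\rho\to0$.

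The main ingredient is the next inequality. A **ridge set** with direction $w$ is a set $\{(x,y):(x,w^\top y)\in B\}$, where $B\subset\mathbb R^d\times\mathbb R$ is any Borel set.

**Theorem 2 (Comparison for ridge unions).** Let $U$ be a union of $m$ ridge sets in any dimension. For all $\rho,\delta\in(0,1)$,
$$\gamma_\rho(U)\le\delta+\frac{C}{\sqrt{1-\rho}}\Big(\frac m\delta\Big)^{\rho}\log^2\!\Big(\frac{4m}\delta\Big)\,\gamma_0(U).$$

*Sketch of the proofs of Theorems 2 and 1(a).* We generate an independent key as a Gaussian perturbation of a random center. The center is chosen so that, in all $m$ projections, the true key lies within about $\sqrt{2\rho\log m}$ standard deviations of it. Reaching the true key in one projection then costs a factor $m^{-\rho}$. A second-moment estimate shows that overlaps among the sets cost only logarithms. For Theorem 1(a), we express the normalized score through random ridge unions. Terms of size $\theta$ need only a $\theta$-fraction of the projections, which produces the dependence on $\tau$. See Appendices B and C.

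Allowing one channel to change sign removes the superlinear cost.

**Theorem 3 (One signed channel).** Fix $\rho\in(0,1)$ and let $d\ge\log^3n$. There is an ungated LUNA head with one polynomial channel and
$$m=O\!\left(n^{1+8\log(7/\rho)/\log d}\log n\right)=n^{1+o(1)}$$
such that $a_J\to1$ and $\sum_{j\ne J}a_j^2\to0$ in probability.

The polynomial can be replaced by a ReLU network that approximates it on a large interval. The count is nearly optimal in the following two senses.

**Proposition 1.**

(a) Real feature maps of dimension $D$ always give $\mathbb E_\rho S\le D/n$.

(b) Consider a sliced kernel with $m$ projections and profiles of either sign, where each $y\mapsto g_i(x,w_i^\top y)$ lies in $L^2(\gamma)$. For standard Gaussian values, its unnormalized output satisfies
$$\mathbb E_\rho\Big(v_J-\sum_jF_jv_j\Big)^2\ge1-\frac{m}{(1-\rho^2)(n-1)}.$$

### 3.3 Many Heads and Many Layers

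Now let the $v_j$ be independent uniform signs. Each head may compute its own value vectors, which must lie in a Euclidean unit ball of any dimension.

For $\tau\in(0,1/2]$, call a system **$\tau$-tolerant** if it returns $v_J$ with probability at least $2/3$ however each head output is displaced by a vector of norm at most $\tau$. The displacements may be random and may depend on the input and on the computation so far. This is the tolerance convention of statistical query models.

An **adaptive reader** makes $H$ successive calls to positive sliced heads over the keys $y_1,\dots,y_n$. Each call has its own $m$ directions, fixed in advance. Its profiles, and its value map applied to $(y_j,v_j,j)$, may depend arbitrarily on $x$ and on earlier outputs. The answer is any function of $x$ and the outputs.

**Theorem 4 (Adaptive readers).** Fix $\rho\in(0,1)$ and suppose $H/\tau=n^{o(1)}$. Every $\tau$-tolerant adaptive reader has $m\ge n^{1/\rho-o(1)}$. If $d\ge\log^3n$, one call with $m=n^{1/\rho+o(1)}$ suffices.

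A **positive Transformer** has $T$ layers, each with $H$ heads. Context token $j$ starts in state $(y_j,v_j,j)$, and a query token starts in state $x$. Each head applies a kernel with $D$ positive features, and a value map, to the current states. Every token attends to a prescribed set of positions, and no context token attends to the query; causal masking is an example. After each layer, a token's new state is an arbitrary function of its old state and its head outputs. The answer is a function of the query's final state.

**Theorem 5 (Deep networks).** Fix $\rho\in(0,1)$ and suppose $T^2\log(H\tau^{-1}\log n)=o(\log n)$. This holds, for example, if $T$ is constant and $H/\tau=n^{o(1)}$. Every $\tau$-tolerant positive Transformer has
$$D\ge n^{2/(1+\rho)-o(1)}.$$

By contrast, the sign of the output of the single head in Theorem 3 is $1/2$-tolerant for large $n$.

*Sketch of the proofs.* Tolerance lets us replace each weighted average by the average of a few sampled tokens. When the query is independent of the keys, a random token then influences the answer with probability at most $n^{-1+o(1)}$. When it is correlated, token $J$ must influence the answer with constant probability. For a reader, this event is a ridge union, and Theorem 2 applies. For a Transformer, it is a union of $(n+D)n^{o(1)}$ sets that hypercontractivity controls. See Appendix E.

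## 4 Runtime Analysis

Fix $\rho$ and take $d=\lceil\log^3n\rceil$. Softmax with logits $x^\top y_j/\sqrt d$ has logit gap $(\rho-o(1))\sqrt d\gg\log n$, by (F3) below. Hence $a_J\to1$, at cost $n^{2+o(1)}$ for $n$ queries. Dense evaluation, as in [1], costs at least $n$ times the width. The table omits factors $n^{o(1)}$.

| Model | Width | Width at $\rho=1/2$ |
|---|---|---|
| Signed LUNA, one channel | $n$ | $n$ |
| One positive sliced head, exact read-out | $n^{(1+\rho)/(2\rho)}$ | $n^{3/2}$ |
| Tolerant adaptive reader (Theorem 4) | $n^{1/\rho}$ | $n^2$ |
| Tolerant positive Transformer (Theorem 5) | at least $n^{2/(1+\rho)}$ | at least $n^{4/3}$ |

On this task, each positive model in the table is polynomially slower than softmax when evaluated densely. These are bounds on width, and they do not bound the running time of every algorithm. Sparse, structured filters can be evaluated without visiting every feature [18].

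## 5 Ablations on the Hypotheses

We report no experiments. This section examines what each assumption contributes.

**Envelope.** Suppose $h>0$ and $\max_jh(y_j)\le R\min_jh(y_j)$ except with probability $p$. On that event, gating multiplies $S$ by at most $R^2$. Theorem 1(a) therefore holds with an extra factor $R^2$ and an added term $p$. The exponents are unchanged if $R=n^{o(1)}$ and $p=o(1)$. For an unrestricted nonnegative envelope, we have only Theorem 1(c).

**Tolerance.** Theorems 4 and 5 fail in exact arithmetic. Take $\psi$ and the scores $F_j$ from Theorem 3, and clip $\psi$ at a level $B$ that is reached with probability $o(1)$. Use the nonnegative channels $B+\psi$ and $B-\psi$, and subtract the output $\bar v$ of a uniform head. With probability $1-o(1)$, the result is a positive multiple of $\sum_jF_j(v_j-\bar v)$ and has sign $v_J$.

**Ridge structure.** For arbitrary positive features at constant $\tau$, the exponent lies between $2/(1+\rho)$ and $1/\rho$. We do not close this gap, and the next statement shows why doing so from below is hard. An Arthur–Merlin protocol of cost $c$ is a random union of at most $2^c$ combinatorial rectangles. It must contain each 1-input with probability at least $0.9$ and each 0-input with probability at most $0.1$.

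**Proposition 2.** Let $N>25$ be odd and $\rho=5/\sqrt N$. Suppose that deciding whether two $N$-bit strings agree in most positions has an Arthur–Merlin protocol of cost $c\ge1$. Then, for $d\ge N\lceil45\log n\rceil$, some kernel with at most $n^{Cc}$ positive features has $a_J=1$ with probability at least $1-1/n$.

The exponent $1/\rho$ for all positive features would thus give $c\ge\sqrt N/C$. To our knowledge, no superlogarithmic Arthur–Merlin communication bound is known for any explicit function [28].

## 6 Conclusion

On noisy Gaussian recall, the number of projections governs the capacity of an ungated nonnegative LUNA head, however many channels it has. The required number is polynomially larger than the context length. A superlinear requirement remains for tolerant constant-depth Transformers with $n^{o(1)}$ heads and arbitrary nonnegative features. One signed channel brings it down to $n^{1+o(1)}$.

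The results concern the best possible parameters and do not address training. The superlinear bounds do not cover delta-rule updates, or nonnegative kernels assembled from signed features.

## References

1. A. Shahbazi, P. He, A. Abbasi, Y. Bai, X. Liu, E. Akbari, D. Salehi, N. NaderiAlizadeh, S. Kolouri. LUNA: Linear universal neural attention with generalization guarantees. arXiv:2512.08061.
2. A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret. Transformers are RNNs. ICML, 2020.
3. K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.
4. J. Kasai et al. Finetuning pretrained Transformers into RNNs. EMNLP, 2021.
5. M. Zhang, K. Bhatia, H. Kumbong, C. Ré. The Hedgehog & the Porcupine. ICLR, 2024.
6. N. Nishikawa, R. Higuchi, T. Suzuki. Degrees of freedom for linear attention. arXiv:2507.03340.
7. F.-X. Vialard, S. Boufadène. Sliced ReLU attention. arXiv:2512.11411.
8. N. Rux, J. Hertrich, S. Neumayer. Quasi linear kernel attention with infinite capacity. arXiv:2609.35349.
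9. I. Schlag, K. Irie, J. Schmidhuber. Linear Transformers are secretly fast weight programmers. ICML, 2021.
10. S. Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. ICML, 2024.
11. N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory. arXiv:2605.05189.
12. A. Ghriss, S. Chakraborty. Kernelized linear attention: Breaking the capacity wall with symmetric cones. arXiv:2607.17419.
13. H. Guo, S. Hardikar, S. Dennis, R. Patil, K. Shabahang. Linear attention has superlinear capacity. arXiv:2612.03155.
14. V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427.
15. P. Kanerva. *Sparse Distributed Memory*. MIT Press, 1988.
16. P. A. Chou. The capacity of the Kanerva associative memory. IEEE Trans. Inform. Theory, 1989.
17. T. Bricken, C. Pehlevan. Attention approximates sparse distributed memory. NeurIPS, 2021.
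18. A. Becker, L. Ducas, N. Gama, T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. SODA, 2016.
19. A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA, 2017.
20. T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. SODA, 2017.
21. D. Krotov, J. Hopfield. Dense associative memory for pattern recognition. NeurIPS, 2016.
22. R. O'Donnell, Y. Wu, Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). ACM Trans. Comput. Theory, 2014.
23. A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. Amer. J. Math., 1977.
24. R. Krauthgamer, J. R. Lee, M. Mendel, A. Naor. Measured descent. Geom. Funct. Anal., 2005.
25. Y. Hao, D. Angluin, R. Frank. Formal language recognition by hard attention Transformers. TACL, 2022.
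26. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
27. R. Boppana. The average sensitivity of bounded-depth circuits. Inform. Process. Lett., 1997.
28. M. Göös, T. Pitassi, T. Watson. The landscape of communication complexity classes. Comput. Complexity, 2018.

---

# Supplementary Material

## A Fundamental Results

**(F1) Hypercontractivity** [26, Chapters 9–11]. For Borel sets $A,B\subset\mathbb R^d$,
$$\gamma_\rho(A\times B)\le(\gamma(A)\gamma(B))^{1/(1+\rho)}.$$
A polynomial $p$ of degree $r$ satisfies $\|p\|_{L^8(\gamma)}\le7^{r/2}\|p\|_{L^2(\gamma)}$.

**(F2) Average sensitivity** [27]. Let $f:\{0,1\}^n\to\{0,1\}$ have an unbounded fan-in AND/OR/NOT circuit of size $s\ge2$ and depth $\Delta$. Flipping a uniformly chosen bit of a uniform input changes $f$ with probability at most $(C\log s)^{C\Delta}/n$.

**(F3) Gram matrices.** Let $d\ge\log^3n$ and $\eta=C\sqrt{\log n/d}$. Bernstein's inequality and a union bound give the following with probability at least $1-1/n$. The numbers $\|x\|^2/d$ and $\|y_j\|^2/d$ are all within $\eta$ of $1$, and each $x^\top y_j/d$ is within $\eta$ of $\rho\mathbf 1_{j=J}$. Note that $\eta\le C\min\{1/\log n,\ d^{-1/3}\}$.

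A **staircase** is a set $\{(x,y):\alpha(x)<\beta(y)\}$ with extended-real $\alpha,\beta$. Rectangles are staircases. So are the sets $\{f(x)g(y)>t(x)\}$ with $f,g,t\ge0$: take $\beta=g$ and $\alpha=t/f$, with $\alpha=\infty$ where $f=0$.

**Lemma 1.** If $U$ is a union of $N$ staircases and $\delta\in(0,1)$, then
$$\gamma_\rho(U)\le3\delta+\delta^{-2}N^{(1+\rho)/2}\gamma_0(U).$$

*Proof.* Put $q=\gamma_0(U)$ and $\kappa=(1+\rho)/2$. Let $A$ be the set of $x$ whose section of $U$ has measure at most $q/\delta$. Define $B$ likewise for $y$. By Markov's inequality, each has measure at least $1-\delta$.

For one of the staircases, put $B'=\{\beta>\inf_A\alpha\}$ and $A'=\{\alpha<\sup_B\beta\}$. The set $B'$ is a countable increasing union of sections of the staircase at points of $A$. Hence $\gamma(B')\le q/\delta$, and similarly $\gamma(A')\le q/\delta$. The part of the staircase inside $A\times B$ lies in $A'\times B'$, so (F1) gives
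$$\gamma_\rho(U)\le2\delta+N(q/\delta)^{1/\kappa}.$$
If the last term is at most $\delta$, we are done. Otherwise $q>\delta^2N^{-\kappa}$, and the claimed bound exceeds one. ∎

## B Proof of Theorem 2

Ridge sets with parallel directions can be merged. We may therefore assume that the $w_i$ are unit vectors and that no two are parallel. For $i\ne j$, write
$$w_j=c_{ij}w_i+s_{ij}e_{ij},\qquad c_{ij}=w_i^\top w_j,\quad s_{ij}=\sqrt{1-c_{ij}^2},\quad\|e_{ij}\|=1.$$
Since $s_{ij}=\|w_iw_i^\top-w_jw_j^\top\|_F/\sqrt2$, it is a metric on the indices, with $s_{ii}=0$. Define
$$G_\lambda=\{y:\ |w_i^\top y|\le\lambda\text{ for all }i,\ \ |e_{ij}^\top y|\le2\lambda\text{ for all }i\ne j\}.$$
Let $\varphi$ be the standard normal density on $\mathbb R$.

**Lemma 2.** Let $\lambda,b\ge1$, and let $V=\bigcup_{i=1}^m\{y:w_i^\top y\in B_i\}$ with Borel sets $B_i\subset\mathbb R$. Let $Y$ be a random vector such that each $w_i^\top Y$ has density at most $b$. Then
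$$\mathbb P(Y\in V\cap G_\lambda)\le C\,\lambda b\,e^{\lambda^2/2}\log(2m)\,\gamma(V).$$

*Proof.* **A test function.** Let $E_i$ be the event that $Y\in G_\lambda$ and $i$ is the least index with $w_i^\top Y\in B_i$. These events are disjoint. Put $p_i=\mathbb P(E_i)$ and $p=\sum_ip_i=\mathbb P(Y\in V\cap G_\lambda)$.

The measure $\mathbb P(E_i,\ w_i^\top Y\in\cdot\,)$ has a density $\nu_i\le b$ that vanishes outside $B_i\cap[-\lambda,\lambda]$. Set
$$f_i=\nu_i/\varphi,\qquad\Phi(z)=\sum_if_i(w_i^\top z).$$
Then $\Phi$ vanishes outside $V$ and $\int\Phi\,d\gamma=p$. By Cauchy–Schwarz,
$$p^2\le\gamma(V)\sum_{i,j}I_{ij},\qquad I_{ij}=I_{ji}=\int f_i(w_i^\top z)f_j(w_j^\top z)\,d\gamma(z).\tag{1}$$
The diagonal terms satisfy $I_{ii}=\int\nu_i^2/\varphi\le bp_i/\varphi(\lambda)$.

**One angular scale.** Fix $i$ and $r\in\{1,\frac12,\frac14,\dots\}$. We claim that
$$\sum_{j:\ r/2<s_{ij}\le r}I_{ij}\le\frac{11\lambda b}{\varphi(\lambda)}\,p_i.\tag{2}$$
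The pair $(w_i^\top z,w_j^\top z)$ has density $\varphi(u)\,s_{ij}^{-1}\varphi((v-c_{ij}u)/s_{ij})$. Since $\varphi\ge\varphi(\lambda)$ wherever $\nu_j\ne0$,
$$I_{ij}\le\frac1{\varphi(\lambda)}\int\nu_i(u)\,\mathbb E\left[\frac{\mathbf 1_{E_j}}{s_{ij}}\,\varphi\!\left(\frac{w_j^\top Y-c_{ij}u}{s_{ij}}\right)\right]du.$$
It suffices to bound the sum of these expectations over $j$ by $11\lambda b$, for each $u$.

If $r=1$, disjointness bounds the sum by $2\varphi(0)<1$. If $r\le1/2$, then $|c_{ij}|\ge1/2$, and on $E_j$,
$$\left|\frac{w_j^\top Y-c_{ij}u}{s_{ij}}\right|=\left|\frac{c_{ij}(w_i^\top Y-u)}{s_{ij}}+e_{ij}^\top Y\right|\ge\frac{|w_i^\top Y-u|}{2r}-2\lambda.$$
The right side does not depend on $j$. By disjointness and the density bound, the sum is at most
$$\frac{2b}r\int_{\mathbb R}\varphi\Big(\Big(\frac{|t|}{2r}-2\lambda\Big)_+\Big)dt=4b\,(4\lambda\varphi(0)+1)\le11\lambda b.$$
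This proves (2).

**Counting scales.** Let $N_i(r)=\#\{l:s_{il}\le r\}$. Call a dyadic $r\le1$ *active* for $i$ if $N_i(2r)\ge2N_i(r/4)$. The ratios $N_i(2r)/N_i(r/4)$ are at least one, and their product over all dyadic $r\le1$ telescopes to at most $m^3$. So each $i$ has at most $3\log_2m$ active scales.

Suppose $r/2<s_{ij}\le r$. The balls of radius $r/4$ about $i$ and $j$ are disjoint. Both lie in the ball of radius $2r$ about either index. Hence $r$ is active for whichever of $i,j$ has fewer points in its ball of radius $r/4$. Charge the pair to that index. By symmetry and (2),
$$\sum_{i,j}I_{ij}\le\frac{p}{\varphi(\lambda)}\,(b+66\lambda b\log_2m).$$
Substituting into (1) proves the lemma. ∎

*Proof of Theorem 2.* Put $\Lambda=\log(4m/\delta)>1$ and
$$\rho'=\rho+\frac{1-\rho}\Lambda,\qquad\alpha^2=\frac{1-\rho'}{1+\rho'},\qquad\beta^2=1-\alpha^2=\frac{2\rho'}{1+\rho'},$$
with $\alpha,\beta>0$. Take independent $x,\zeta,z,z'\sim\gamma$, and define
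$$y=\rho x+\sqrt{\rho'^2-\rho^2}\,\zeta+\sqrt{1-\rho'^2}\,z,\qquad y'=\alpha z+\beta z',\qquad Y=\frac{y-\alpha z}\beta.$$
Then $(x,y)\sim\gamma_\rho$ and $(x,y')\sim\gamma_0$.

Since $\sqrt{1-\rho'^2}=(1+\rho')\alpha$, each coordinate of $Y$ has variance $\rho'^2(1+\alpha^2)/\beta^2=\rho'$. Thus $Y\sim\mathcal N(0,\rho'I_d)$. With $\lambda^2=1+2\rho'\Lambda$,
$$\mathbb P(Y\notin G_\lambda)\le2me^{-\Lambda}+2m^2e^{-4\Lambda}\le\delta.$$

Condition on $(x,z)$. Each $w_i^\top Y$ is now Gaussian with variance
$$\frac{\rho'^2-\rho^2}{\beta^2}\ge\frac{\rho'-\rho}2=\frac{1-\rho}{2\Lambda},$$
so its density is at most $b=\sqrt{\Lambda/(1-\rho)}$. Apply Lemma 2 to $V=\{v:(x,\alpha z+\beta v)\in U\}$. Here $Y\in V$ means $(x,y)\in U$, and $\gamma(V)$ is the conditional probability that $(x,y')\in U$. Averaging over $(x,z)$ gives
$$\gamma_\rho(U)\le\delta+C\lambda b\,e^{\lambda^2/2}\Lambda\,\gamma_0(U).$$
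The bounds $\lambda\le\sqrt{3\Lambda}$ and $e^{\lambda^2/2}\le e^{3/2}(4m/\delta)^\rho$ finish the proof. ∎

## C Proof of Theorem 1(a) and (c)

In both parts the kernel is a sum of $m$ nonnegative terms, with $m=D$ in (c). The set where one term exceeds a nonnegative function of $x$ is a ridge set in (a) and a staircase in (c). By Theorem 2 and Lemma 1, a union $U$ of $N\ge1$ such sets satisfies
$$\gamma_\rho(U)\le3\delta+A\,\delta^{-2}N^\kappa\log^2(4N/\delta)\,\gamma_0(U).\tag{3}$$
In (a), $\kappa=\rho$ and $A=C/\sqrt{1-\rho}\ge1$. In (c), $\kappa=(1+\rho)/2$ and $A=1$.

**Normalization.** Let $F_{-j}$ be the score vector without entry $j$. For $\varepsilon>0$, put
$$Z_j=\varepsilon+\max\{\|F_{-j}\|_2,\ \bar\tau\|F_{-j}\|_1\},\qquad f_j=\min\{1,F_j/Z_j\}.$$
We have $S=F_J^2/(\|F\|_2^2+\tau^2\|F\|_1^2)$ and $\|F\|_2\ge n^{-1/2}\|F\|_1$. Hence $S\le\lim_{\varepsilon\downarrow0}f_J$, and it suffices to bound $\mathbb E_\rho f_J$ uniformly in $\varepsilon$.

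For $F\neq0$, the inequality $\min\{1,u\}\le2u/(1+u)$ gives
$$f_j^2\le\frac{2F_j^2}{\|F\|_2^2},\qquad f_j\le\frac{2F_j}{\bar\tau\|F\|_1}.$$
Under $\mathbb P_0$, the index $J$ is independent of $F$. Therefore
$$\mathbb E_0f_J^2\le\frac2n,\qquad\mathbb E_0f_J\le\frac2{n\bar\tau}.\tag{4}$$

**Splitting by term size.** Write $F_J/Z_J=\sum_{i=1}^mt_i$, with one $t_i$ for each term of the kernel. Let $\Theta=\{\bar\tau,2\bar\tau,4\bar\tau,\dots\}\cap(0,1]$. For every $t\ge0$,
$$\min\{1,t\}\le\min\{t,\bar\tau\}+\sum_{\theta\in\Theta}\theta\,\mathbf 1_{t>\theta}.$$
Define $P_*=\sum_i\min\{t_i,\bar\tau\}$ and $P_\theta=\theta\,\#\{i:t_i>\theta\}$. Subadditivity of $\min\{1,\cdot\}$ yields
$$f_J\le\min\{1,P_*\}+\sum_{\theta\in\Theta}\min\{1,P_\theta\}.\tag{5}$$
Each summand is at most $f_J$. Also, $\min\{1,P_\theta\}$ is either zero or at least $\theta$, so it is at most $f_J^2/\theta$.

**Random unions.** Draw independent uniform $u_1,\dots,u_m\in[0,1]$, and set
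$$U_*=\bigcup_{i:\,u_i\le\bar\tau}\{t_i>u_i\},\qquad U_\theta=\bigcup_{i:\,u_i\le\theta}\{t_i>\theta\}.$$
Let $U$ be one of these unions and $P$ the corresponding sum. Let $\theta$ be its sampling rate, which is $\bar\tau$ for $U_*$. Given the query, the keys and $J$, the event $U$ is a union of independent events whose probabilities sum to $P$. Its conditional probability therefore lies between $\frac12\min\{1,P\}$ and $\min\{1,P\}$. By (4), $\mathbb P_0(U)\le2/(n\theta)$ in every case.

Now condition instead on $J$, the other keys and the $u_i$. Then $Z_J$ is a function of $x$ alone, so (3) applies to $U$ as a set of pairs $(x,y_J)$. By Markov's inequality, $U$ uses at most $m\theta/\delta$ sets, except with probability $\delta$.

Put $\Lambda=\log(4mn)$ and $X=m^\kappa\bar\tau^{\kappa-1}/n$. For $1/n\le\delta<1$, averaging gives
$$\mathbb P_\rho(U)\le4\delta+A\delta^{-3}(m\theta)^\kappa\Lambda^2\frac2{n\theta}\le4\delta+2A\delta^{-3}\Lambda^2X.$$
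Choose $\delta=(A\Lambda^2X)^{1/4}$, which is at least $1/n$. If $\delta\ge1$, the theorem is trivial. Otherwise $\mathbb P_\rho(U)\le6\delta$. There are at most $2\Lambda$ summands in (5), so
$$\mathbb E_\rho f_J\le24\Lambda\delta=24\,(A\Lambda^6X)^{1/4}.\qquad∎$$

## D Proofs of Theorem 1(b) and Theorem 3

Draw independent $w_i\sim\mathcal N(0,I_d/d)$, and let $F_j=\sum_i\psi(w_i^\top x)\psi(w_i^\top y_j)$. We prove the limits in probability over both the projections and the task. Averaging then supplies a fixed choice of projections.

Condition on $J$ and on a query and keys satisfying (F3). For each $j$, the pairs $(w_i^\top x,w_i^\top y_j)$ are independent copies of a centered Gaussian pair $(A,B_j)$. Its variances are within $\eta$ of $1$, and its covariance is within $\eta$ of $\rho\mathbf 1_{j=J}$. Put $\mu_j=\mathbb E\,\psi(A)\psi(B_j)$.

*Proof of Theorem 1(b).* Define $t>0$ by $e^{\rho t^2/(1+\rho)}=n\bar\tau\log^2n$. Then $t^2=\Theta(\log n)$ and $\eta t^2=O(1)$. Use
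$$\psi(u)=\mathrm{ReLU}(t(u-t)+1)-\mathrm{ReLU}(t(u-t)).$$
This channel takes values in $[0,1]$, vanishes for $u\le t-1/t$, and equals one for $u\ge t$.

For $j\ne J$, the sum $A+B_j$ has variance at most $2+4\eta$, so
$$\mu_j\le\mathbb P(A+B_j\ge2t-2/t)=O(e^{-t^2}).$$
On $[t,t+1/t]^2$, the density of $(A,B_J)$ is $\exp(-t^2/(1+\rho)+O(1))$. Hence, for some $c_\rho>0$,
$$\mu_J\ge q:=c_\rho t^{-2}e^{-t^2/(1+\rho)},\qquad\frac{\mu_j}{\mu_J}=O\Big(\frac1{n\bar\tau\log n}\Big)\quad(j\ne J).$$

Take $m=\lceil\log n/(\bar\tau q)\rceil$, which has the stated order. Put $M=m\mu_J\ge\log n/\bar\tau$. Since $\operatorname{Var}F_j\le m\mu_j$, Chebyshev's inequality gives $F_J/M\to1$. Moreover,
$$\mathbb E\sum_{j\ne J}F_j=O\Big(\frac M{\bar\tau\log n}\Big),\qquad\mathbb E\sum_{j\ne J}F_j^2=O\Big(\frac M{\bar\tau\log n}+\frac{M^2}{n\bar\tau^2\log^2n}\Big)=o(M^2).$$
By Markov's inequality, $S-1/(1+\tau^2)\to0$ in probability. Thus $\mathbb E_\rho S\ge4/5-o(1)$. For $\tau=1/2$, the first estimate also gives $a_J\to1$. ∎

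*Proof of Theorem 3.* Let $r$ be the least odd integer with $r\ge4\log n/\log d$. Let $\psi=\mathrm{He}_r/\sqrt{r!}$ be the normalized Hermite polynomial. The bounds on $\eta$ give $r\eta\to0$. For large $n$, they also give $(2\eta/\rho)^r\le d^{-r/4}\le1/n$.

Suppose $(A,B_j)$ has variances $1+e_1$ and $1+e_2$, and covariance $c$. Comparing coefficients of $s^rt^r$ in
$$\mathbb E\,e^{sA-s^2/2}e^{tB_j-t^2/2}=e^{e_1s^2/2+e_2t^2/2+cst}$$
gives
$$\mu_j=\sum_{0\le l\le r/2}\frac{r!}{(r-2l)!\,l!\,l!}\,c^{r-2l}\Big(\frac{e_1e_2}4\Big)^l.$$
For $j\ne J$, the multinomial theorem gives $|\mu_j|\le(2\eta)^r\le\rho^r/n$. For $j=J$, the $l$th term has modulus at most $c^r(r\eta/c)^{2l}$, so $\mu_J=(1+o(1))\rho^r$.

For $|v-1|\le1/2$, the density of $\mathcal N(0,v)$ relative to $\mathcal N(0,1)$ has $L^2$ norm $(v(2-v))^{-1/4}\le2$. Two applications of Cauchy–Schwarz, together with (F1), give
$$\mathbb E\,\psi(A)^2\psi(B_j)^2\le2\|\psi\|_8^4\le2\cdot49^r.$$
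Take $m=\lceil n\log n\,(7/\rho)^{2r}\rceil$, which has the stated order, and put $M=m\rho^r$. Then $\operatorname{Var}F_j\le2M^2/(n\log n)$. Consequently $F_J/M\to1$ and $\sum_{j\ne J}F_j^2/M^2\to0$ in probability.

It remains to control the denominator. Remove the conditioning, and condition instead on $x$, $J$ and the projections. Because $\psi$ is odd, the scores $F_j$ with $j\ne J$ are independent and symmetric. Conditioning further on their absolute values gives, for every $\varepsilon>0$,
$$\mathbb P\Big(\Big|\sum_{j\ne J}F_j\Big|>\varepsilon M\Big)\le\mathbb E\min\Big\{1,\frac{\sum_{j\ne J}F_j^2}{\varepsilon^2M^2}\Big\}\to0.$$
Thus $\sum_jF_j/M\to1$, and both conclusions follow. ∎

## E Proofs of Theorems 4 and 5

### E.1 Replacing Averages by Races

Write the score of a visible token $l$ as the sum $\sum_it_{l,i}$ of the kernel's nonnegative terms. A **race** draws independent standard exponential clocks $\mathcal E_{l,i}$. Its winner is the token with the largest ratio $\max_it_{l,i}/\mathcal E_{l,i}$, with ties broken by index. If all terms vanish, there is no winner, the winning ratio is zero, and the returned value is zero. Otherwise token $l$ wins with probability equal to its attention weight.

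The **sampled system** replaces each head output by the mean value of the winners of $K=\lceil32\tau^{-2}\log n\rceil$ independent races. This mean has expected distance at most $K^{-1/2}\le\tau/2$ from the exact output. By the bounded differences inequality, the distance exceeds $\tau$ with probability at most $e^{-K\tau^2/8}\le n^{-4}$.

Using the sample mean when it is within $\tau$, and the exact output otherwise, is an allowed displacement rule. There are at most $n^{1+o(1)}$ head outputs. Hence the sampled version of a tolerant system is correct with probability at least $2/3-o(1)$.

Below we couple two runs through common clocks. In both runs, the terms in a race depend only on clocks from earlier layers or calls. Positive ratios of distinct tokens are therefore almost surely distinct, even across the two runs.

### E.2 Proof of Theorem 4

Run the sampled reader a second time with token $J$ deleted. For each race of this deleted run, let $g_i$ be the profiles and $M$ the winning ratio. Define
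$$U=\bigcup_{\text{races}}\ \bigcup_i\big\{g_i(x,w_i^\top y_J)>M\mathcal E_{J,i}\big\}.$$
The two runs coincide until $J$ first wins a race. So, almost surely, $U$ is the event that $J$ wins some race in the full run.

Under $\mathbb P_0$, the index $J$ is independent of the full run, so $\mathbb P_0(U)\le HK/n$. Under $\mathbb P_\rho$, the answer of the deleted run is independent of $v_J$, and the two answers agree outside $U$. Hence $\mathbb P_\rho(U)\ge1/6-o(1)$.

Condition on everything except $(x,y_J)$. The deleted run now depends only on $x$. After merging sets with equal directions, $U$ is a union of at most $Hm$ ridge sets. Apply Theorem 2 with $\delta=1/50$ and average. This gives
$$(Hm)^\rho\log^2(200Hm)=\Omega\big(n/(HK)\big).$$
Since $HK=n^{o(1)}$, the lower bound follows. For the upper bound, take the sign of the output of the head from Theorem 1(b) built for $\tau=1/2$. ∎

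### E.3 Proof of Theorem 5

Draw two independent key–value pairs for each position. A uniform $\sigma\in\{0,1\}^n$ selects the pairs that form the *true* context. Let $y$ be the selected key at position $J$, from which the query is generated. The *alternative* context flips bit $J$ of $\sigma$. Run the sampled Transformer on both contexts, with the same query and clocks.

**Records.** The initial record of context token $j$ is the symbol $(j,\sigma_j)$, and the query has its own symbol. At each layer, a token appends to its record the previous-layer records of its $HK$ race winners. It appends a blank string of the same length for a race with no winner.

Given $x$ and the $2n$ pairs, a record determines the token's state, by the same rule in both runs. A record can be encoded in
$$B=(HK+1)^T\lceil\log_2(2n+2)\rceil$$
bits. Let $U$ be the event that the query's final records differ between the runs. The alternative answer is independent of the true value $v_J$, so
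$$\mathbb P_\rho(U)\ge1/6-o(1).\tag{6}$$

**The independent model.** Fix $x$, the $2n$ pairs and the clocks. We build a circuit in $\sigma$, with a gate for each layer and each possible record. The gate indicates that the token named by the record's first symbol has that record. At layer zero, these gates are literals or constants.

A token has a given record after a layer exactly when all of the following hold:

- It had the indicated previous record.
- Each indicated winner had the indicated previous record, is visible, and has positive ratio.
- In each race, no visible token had a previous record that beats the indicated winner. For a blank entry, no visible token had a record giving a positive ratio.

All ratios are determined by the records involved. Thus each gate is an AND of previous-layer gates, their negations and constants. Each bit of the query's final record is an OR of last-layer gates.

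The circuit has size $2^{O(B)}$ and depth $O(T)$. Under $\mathbb P_0$, the pair $(\sigma,J)$ is uniform and independent of the data we fixed. By (F2), a union bound over the $B$ bits and the hypothesis on $T$,
$$\mathbb P_0(U)\le B^{O(T)}/n=n^{-1+o(1)}.\tag{7}$$

**The structure of $U$.** Now fix everything except $(x,y)$. Context tokens do not attend to the query. Their records and states are therefore functions of $y$ in the true run, and constants in the alternative run. The query's alternative run is a function of $x$.

Consider one of the query's $THK$ races. In the alternative run, let $s(x)$ be the query's state entering the layer, $l(x)$ the winner, and $M(x)$ the winning ratio. Let $s_l(y)$ be the state of context token $l$ entering that layer in the true run. Form the sets

1. $\{x:l(x)=l\}\times\{y:\text{token }l\text{ enters the layer with different records in the two runs}\}$, for $l\le n$;
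2. $\big\{\phi_i^Q(s(x))\,\max_l\big[\phi_i^K(s_l(y))/\mathcal E_{l,i}\big]>M(x)\big\}$, for $i\le D$.

The maximum is over visible context tokens, and is zero if there are none. All of these sets are staircases.

Suppose the query enters the layer with the same record in both runs. Almost surely, the race returns different records exactly when one of these sets occurs:

- In a set of the first kind, the alternative winner's record belongs to no token of the true run.
- In a set of the second kind, the true winning ratio exceeds $M(x)$, so the returned record must differ.
- If neither kind occurs, the alternative winner keeps its record and ratio, and no token exceeds that ratio. If there was no winner, all ratios remain zero.

Once the query's records differ, they differ at every later layer. It follows that $U$ agrees almost surely with the union of these sets over all of the query's races. This union has at most $N=THK(n+D)$ staircases.

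Apply Lemma 1 with $\delta=1/50$, average, and use (6) and (7). We obtain $N^{(1+\rho)/2}\ge n^{1-o(1)}$. Since $THK=n^{o(1)}$ and $2/(1+\rho)>1$, it follows that $D\ge n^{2/(1+\rho)-o(1)}$. ∎

## F Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (a) This is the usual rank argument. Let $\Pi$ be the orthogonal projector onto the column space of the $n\times D$ matrix of key features. Since $a=\Pi a$, Cauchy–Schwarz gives $S\le\Pi_{JJ}$. The index $J$ is independent of the keys, so $\mathbb E\,\Pi_{JJ}\le D/n$.

(b) Take the $w_i$ to be unit vectors. Let $(e_{r,l})_l$ be an orthonormal basis, in $L^2(\gamma)$, of the span of the $m$ functions $\mathrm{He}_r(w_i^\top\cdot)$. These spaces are orthogonal for different $r$. For fixed $x$, the function $f=k(x,\cdot)$ lies in their closed span.

Since $\mathbb E[e_{r,l}(y_J)\mid x]=\rho^re_{r,l}(x)$, Cauchy–Schwarz gives
$$\big|\mathbb E[f(y_J)\mid x]\big|\le\|f\|_2\sqrt{Q(x)},\qquad Q(x)=\sum_{r,l}\rho^{2r}e_{r,l}(x)^2.$$
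The conditional squared error is therefore at least
$$1-2\|f\|_2\sqrt{Q(x)}+(n-1)\|f\|_2^2\ge1-\frac{Q(x)}{n-1}.$$
The claim follows from $\mathbb E\,Q(x)\le m/(1-\rho^2)$. ∎

*Proof of Proposition 2.* Take $R=\lceil45\log n\rceil$ disjoint blocks of $N$ coordinates. Run the protocol independently on the coordinate signs of the query and the key in each block.

Under $\gamma_\rho$, two corresponding signs agree with probability $\frac12+\frac1\pi\arcsin\rho\ge\frac12+\frac\rho\pi$. By Hoeffding's inequality, most signs in a block agree with probability at least $1-e^{-50/\pi^2}>0.99$. The block is then accepted with probability at least $0.85$. Under $\gamma_0$, it is accepted with probability at most $0.55$.

Accept a query–key pair if at least $0.7R$ blocks are accepted. Under either law, this test errs with probability at most $e^{-0.045R}\le n^{-2}$. The accepted pairs form a union of at most $(2^c+1)^R\le n^{Cc}$ rectangles. Use the indicators of their two sides as the query and key features.

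With probability at least $1-1/n$, only the target has a positive score. By averaging, this holds for some fixed choice of the protocol's randomness. ∎
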